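# LEARNING GAUSSIAN GRAPHICAL MODELS FROM THE PAIRS INSIDE A NEIGHBORHOOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $p$ variables are recorded in varying combinations, some pairs are observed together often and others never. Zheng and Allen showed that, under incoherence, the neighborhood of a node $a$ of degree $d$ can be recovered if each of the roughly $dp$ pairs containing a neighbor of $a$ has on the order of $(d^2+\theta_{\min}^{-2})\log p$ samples. We show that only the $d(d+1)/2$ pairs among $a$ and its neighbors need to be measured, even though we do not know which of the measured pairs these are. Under the same model assumptions, one semidefinite program suffices. For well-conditioned models we remove incoherence and reach the optimal sample size $\theta_{\min}^{-2}\log p$, for every overlap pattern of the samples. Polynomial time is achieved with an additional $d^2\log p$ samples, and this exponent of $d$ is necessary under a planted clique conjecture. The additional term disappears when pairs between neighbors and non-neighbors are also measured.

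***Index Terms*—** Neighborhood Selection, Unobserved Pairs, Semidefinite Programming, Minimax Sample Size, Planted Clique

## 1. INTRODUCTION

Gaussian graphical models describe conditional dependence among genes, neurons or sensors. Such systems are rarely observed in full. Dropouts and separate recording sessions give each pair of variables its own sample size, which may be zero.

Zheng and Allen [1] gave a local guarantee for this setting. Their version of the neighborhood lasso [3] recovers the neighborhood of a node $a$ if every neighbor of $a$ is well measured jointly with every other node. Their later selection theorem [2, Theorem 1] requires the same pairs. Results on sparse regression with missing covariates [4, 5], including the recent sharp $\ell_2$ rates of [6], depend on the worst-measured pairs in the whole data set. Graph quilting [7] allows unobserved pairs, but constrains the entire precision matrix. The integer programming method of [8] also allows them, and identifies an equivalence class of graphs under faithfulness.

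This leaves two questions. (i) Must a neighbor of $a$ ever be observed together with a non-neighbor? The lasso uses these pairs to rule out false edges. (ii) Is the term $d^2\log p$, which [1, Remark 2] attributes to non-simultaneous measurement, necessary? We show that neither is needed statistically. For polynomial time, either one suffices, and under a planted clique conjecture one cannot drop both.

### 1.1. Contributions

A *spoke pair* consists of $a$ and a neighbor, a *rim pair* of two neighbors, and a *cross pair* of a neighbor and a non-neighbor. Spoke and rim pairs are the *inner pairs*.

- For well-conditioned models, we prove exact recovery from the inner pairs without incoherence (Theorem 1). The graph away from $a$ may be dense.
- Under the assumptions of [1], we prove its conclusion with a sample size condition on the inner pairs only (Theorem 2).
- We prove matching lower bounds for the spoke and rim sample sizes (Theorem 3), and conditional hardness at $d^{2-\epsilon}$ samples (Theorem 4).

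The table gives the required samples per pair, divided by $\log p$, when the conditioning parameters are bounded and all nonzero regression coefficients have order $\tau$.

| Result | Spoke | Rim | Cross | Needs incoherence | Polynomial time |
|---|---|---|---|---|---|
| [1, 2] | $d^2+\tau^{-2}$ | $d^2+\tau^{-2}$ | $d^2+\tau^{-2}$ | yes | yes |
| Theorem 1(a) | $\tau^{-2}$ | $d$ | $0$ | no | no |
| Theorem 1(b) | $\tau^{-2}$ | $d^2$ | $0$ | no | yes |
| Theorem 1(c) | $\tau^{-2}$ | $d$ | $d$ | no | yes |
| Theorem 2 | $d^2+\tau^{-2}$ | $d^2+\tau^{-2}$ | $0$ | yes | yes |

## 2. PROBLEM SETTING

**Notations:** $\|\cdot\|$ denotes the Euclidean or spectral norm. For a matrix, $\|A\|_\infty=\max_{ij}|A_{ij}|$, $\|A\|_1=\sum_{ij}|A_{ij}|$, and $|||A|||_\infty$ is the largest $\ell_1$ norm of a row. We write $\|z\|_{(s)}=\max_{|T|\le s}\|z_T\|$. Vectors are padded with zeros when needed. The absolute constant $C$ may change between occurrences.

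Let $x^{(1)},x^{(2)},\dots$ be independent $\mathcal N(0,\Sigma^*)$ vectors in $\mathbb R^p$, and let $\Theta^*=(\Sigma^*)^{-1}$. Each sample reveals a fixed set of coordinates. Let $n_{ij}\ge0$ count the samples revealing both $i$ and $j$, with $i=j$ allowed. The revealed sets may overlap arbitrarily.

Fix a node $a$ with neighborhood $\mathcal N_a=\{j\ne a:\Theta^*_{aj}\neq0\}$ of size $d_a\ge1$, and put $\overline{\mathcal N}_a=\mathcal N_a\cup\{a\}$. The neighborhood is the support of
$$\theta^*=(\Sigma^*_{\setminus a,\setminus a})^{-1}\Sigma^*_{\setminus a,a}.$$
Let $\theta_{\min}=\min_{j\in\mathcal N_a}|\theta_j^*|$.

### 2.1. Estimator

The prediction risk of a coefficient vector involves only pairs within its support and $a$. Since $\theta^*$ minimizes this risk globally, we may discard every competitor whose risk cannot be estimated. The remaining risks are compared using the following bound, which does not depend on how samples overlap.

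**Proposition 1** (Directional error bound)**.** *Let $H\subseteq[p]^2$. For $(i,j)\in H$, let $\Delta_{ij}$ be the average of $x_i^{(k)}x_j^{(k)}-\Sigma^*_{ij}$ over a fixed set $O_{ij}$ of at least $n$ indices. Put $\Delta_{ij}=0$ off $H$. For fixed $u,v$ supported in $J$ and $0<z\le n$, with probability at least $1-2e^{-z}$,*
$$|u^\top\Delta v|\le C\|\Sigma^*_{JJ}\|\,\|u\|\,\|v\|\sqrt{z/n}.$$

The estimator takes sample size thresholds $N_1,N_2$ and model bounds $\kappa,d,\tau,\rho$, specified in Assumption 1 below. Define
$$V=\{j\ne a:n_{aj}\ge N_1,\ n_{jj}\ge N_2\},\qquad H=\{(i,j)\in V^2:n_{ij}\ge N_2\}.$$

**Sample Splitting:** Let $r_t=2^{2-t}\rho$, and let $R$ be the first integer with $r_R<\tau$. Assign each sample independently to batch $t\in\{1,\dots,R\}$ with probability $\pi_t=(2^{-t}+R^{-1})/4$, and otherwise to batch $0$. Thus $\pi_0\ge1/2$.

Let $A_t\in\mathbb R^{V\times V}$ contain the batch-$t$ averages of the observed products $x_ix_j$ on $H$, and zeros elsewhere. Let $\widehat c\in\mathbb R^V$ contain the batch-$0$ averages of $x_ax_j$. Empty averages are zero.

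**Neighborhood Estimation:** We use the minimax concave penalty [9]
$$\mathcal P(b)=\frac1{2\kappa}\sum_{j\in V}\int_0^{|b_j|}(\tau/2-u)_+\,du .$$
Start from $b^0=0$ and $y_1=\widehat c$. In round $t=1,\dots,R$, compute $\widetilde b$ with one of the following solvers, where $b'=b^{t-1}$.

**(S1) Search.** Minimize $\frac12b^\top A_0b-y_t^\top b+\mathcal P(b)$ over $d$-sparse $b$ with $\|b\|\le2\rho$ and $\operatorname{supp}(b)^2\subseteq H$.

**(S2) Semidefinite program.** Put $\omega=1/(1024\kappa d)$ and $M=B-bb'^\top-b'b^\top+b'b'^\top$. Minimize
$$\tfrac12\langle A_0,B\rangle-y_t^\top b+\mathcal P(b)+\frac{\|b\|^2-\operatorname{tr}B}{4\kappa}+\frac\omega2\|M\|_1 \tag{1}$$
to additive accuracy $\tau^2/(2048\kappa)$, subject to $B\succeq bb^\top$, $\operatorname{tr}B\le4\rho^2$, and $B=0$ off $H$. Return $b$. The program is convex because $\mathcal P(b)+\|b\|^2/(4\kappa)$ is convex.

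**(S3) Thresholding.** For this solver, first shrink $V$ to those $j$ with $n_{ij}\ge N_2$ for all $i\ne a$, so that $H=V^2$. Starting at zero, perform $\lceil4\kappa\log(40\rho/\tau)\rceil$ steps of
$$b\leftarrow\varphi(b-A_0b+y_t).$$
The continuous odd function $\varphi$ acts coordinatewise. It is zero on $[0,\tau/(4\kappa)]$, the identity on $[\tau/2,\infty)$, and linear in between.

Obtain $b^t$ by keeping the $d$ entries of $\widetilde b$ that are largest in magnitude, and update
$$y_{t+1}=y_t+(A_0-A_t)(b^t-b^{t-1}). \tag{2}$$
The output is $\widehat{\mathcal N}_a=\{j:|b_j^R|>\tau/2\}$.

Several ingredients have earlier sources. Concave penalties were used to avoid incoherence in [10], and $\varphi$ is firm thresholding [11]. The lifting in (S2) follows relaxations for sparse PCA [12] and sparse regression [13], and is related by duality to worst-case regression over moment intervals [14]. Update (2), which replaces the noise of $A_0$ by independent noise, adapts the recursive gradient estimate of [15].

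## 3. THEORETICAL GUARANTEES

We state the recovery results first, followed by the lower bounds and consequences for graph estimation. Section 4 contains the proofs.

### 3.1. Main Result: Selection Consistency from Inner Pairs

**Assumption 1** (Conditioning and signal strength)**.** *We have $\kappa^{-1}I\preceq\Sigma^*\preceq I$, $d_a\le d$, $\theta_{\min}\ge\tau$ and $\|\theta^*\|\le\rho$.*

The upper eigenvalue bound is a choice of scale. Put $D=\rho^2/\tau^2$. Since $d_a\le D$, we take $d\le\min\{D,p\}$ without loss of generality.

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. Let Assumption 1 hold, let*
$$N_1\ge C_*\kappa^4\tau^{-2}\log p,\qquad N_2\ge C_*\kappa^4\rho^2\tau^{-2}\log p,$$
*and suppose that*
$$n_{ai}\ge N_1\quad\text{and}\quad n_{ij}\ge N_2\qquad\text{for all }i,j\in\mathcal N_a. \tag{3}$$
*Then $\widehat{\mathcal N}_a=\mathcal N_a$ with probability at least $1-p^{-2}$ in each of the following cases:*

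*(a) the solver is (S1);*

*(b) the solver is (S2), and $N_2\ge C_*\kappa^2d^2\log p$;*

*(c) the solver is (S3), and every cross pair also has $n_{ij}\ge N_2$.*

*In cases (b) and (c), the estimator runs in polynomial time.*

**Remark 1.** *Parts (a) and (b) impose no condition outside $\overline{\mathcal N}_a$. Any other pairs may be measured, so $H$ can contain exponentially many candidate neighborhoods. Since $\|\theta^*\|^2\le\kappa$, part (a) needs only $O(\theta_{\min}^{-2}\log p)$ samples per inner pair for bounded $\kappa$. By Theorem 3, this order is necessary even with complete data.*

Assumption 1 and incoherence do not imply each other, so we also treat the setting of [1] itself. Write $S=\mathcal N_a$ and $U=[p]\setminus\overline{\mathcal N}_a$, and let
$$\kappa_1=\|\theta^*\|_1,\qquad \kappa_2=|||(\Sigma^*_{SS})^{-1}|||_\infty,\qquad \kappa_3=|||\Sigma^*_{US}|||_\infty .$$

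**Assumption 2** (Incoherence)**.** *$|||\Sigma^*_{US}(\Sigma^*_{SS})^{-1}|||_\infty\le1-\gamma$ for some $\gamma\in(0,1]$.*

Under Assumption 2, Theorem 1 of [1] requires
$$n_{ij}\ge \frac{C\|\Sigma^*\|_\infty^2\kappa_2^2}{\gamma^2}\left[(\kappa_3^2+1)d_a^2+\frac{(\kappa_1+1)^2}{\theta_{\min}^2}\right]\log p\quad\text{for all }i\in\mathcal N_a,\ j\ne i. \tag{4}$$
Let $\widehat\Sigma_{ij}$ average all observed products $x_ix_j$, and consider
$$\min\left\{\langle\widehat\Sigma,B\rangle+\lambda\|B\|_1:\ B\succeq0,\ B_{aa}=1,\ B_{ij}=0\text{ if }n_{ij}<N\right\}. \tag{5}$$

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Let Assumption 2 hold, and suppose that*
$$n_{ij}\ge N\ge\frac{C_2\|\Sigma^*\|_\infty^2\kappa_2^2(\kappa_1+1)^2}{\gamma^2\theta_{\min}^2}\log p\qquad\text{for all distinct }i,j\in\overline{\mathcal N}_a .$$
*Take $\lambda=C_1\|\Sigma^*\|_\infty\gamma^{-1}\sqrt{\log p/N}$. With probability at least $1-p^{-2}$, program (5) has a unique solution $\widehat B$, and $\{j\ne a:\widehat B_{ja}\ne0\}=\mathcal N_a$.*

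**Remark 2.** *Up to the absolute constant, (4) implies this sample size condition. Theorem 2 removes all cross pairs and the parameter $\kappa_3$.*

### 3.2. Statistical and Computational Limits

**Theorem 3.** *Let $\kappa\ge7$, $2\le d\le p-16$, and $\max\{d,5\}\tau^2\le\rho^2\le1/16$. Consider any observation pattern satisfying either*
$$\text{(i)}\ \max_{j\ne a}n_{aj}\le\frac{\log(p-d)}{80\tau^2}\qquad\text{or}\qquad\text{(ii)}\ \max_{i\ne j;\ i,j\ne a}n_{ij}\le\frac{\rho^2\log(p-d)}{80\tau^2}.$$
*Every estimator of $\mathcal N_a$ errs with probability at least $1/2$ on some model satisfying Assumption 1.*

In this range, for fixed $\kappa$ and $d\le p/2$, both thresholds in Theorem 1 are therefore sharp up to constants. They parallel the two terms of the estimation rates in [5, 6].

In the *partite planted clique problem*, the vertices of a $G(mL,1/2)$ graph are split into $m$ known parts of size $L$. A clique is planted on one uniformly chosen vertex from each part. It is conjectured that no polynomial-time algorithm detects the clique with non-vanishing advantage when $m=o(\sqrt{mL})$ [17, Conjecture 2.3]. Finding the clique would give such a test. Our reduction uses real arithmetic and exact Gaussian sampling.

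**Theorem 4.** *For every $\epsilon\in(0,1)$ there are constants $\kappa,\rho,c_0>0$ and a sequence of observation patterns, with $d\to\infty$ and $p\le d^{O(1)}$, such that:*

1. *Every pair of distinct nodes is measured either $\lfloor d^{2-\epsilon}\rfloor$ times or never.*
2. *Suppose a polynomial-time algorithm recovers $\mathcal N_a$ with probability at least $2/3$ whenever Assumption 1 holds with $\tau=c_0/\sqrt d$ and all inner pairs are measured. Then the partite planted clique can be found in polynomial time with probability at least $2/3-o(1)$, along a sequence with $m^2\le L\le m^3$.*

**Remark 3.** *On these instances, $O(d\log p)$ samples per inner pair suffice statistically, and $O(d^2\log p)$ suffice in polynomial time. Under the conjecture, the exponent $2$ in Theorem 1(b) is thus optimal. Negative spikes were used as a source of hardness for regression in [18, 19]. Here the unobserved pairs allow such a spike to be hidden in a model with bounded condition number.*

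### 3.3. Consequences for Graph Estimates and Special Designs

The AND rule [3] keeps an edge when both endpoints select it, and the OR rule when at least one does.

**Corollary 1.** *If either recovery theorem applies at $a$, then with probability at least $1-p^{-2}$, the AND rule has no false edge at $a$ and the OR rule misses no edge at $a$. If one applies at every node, both rules recover the graph with probability at least $1-p^{-1}$.*

This follows from the definitions and a union bound. Two designs illustrate the gain.

1. *Recording sessions.* It suffices that $\overline{\mathcal N}_a$ lie in one sufficiently long session, whose identity need not be known.
2. *Lost pairs.* Suppose each pair is independently unmeasured with probability $q$ and is otherwise well measured. All inner pairs survive with probability at least $1-qd_a(d_a+1)/2$, regardless of $p$. Condition (4) holds with probability at most $(1-q)^{p-1}$.

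## 4. PROOFS

### 4.1. Proof of Proposition 1

Take $u,v$ to be unit vectors. Define $(Q_k)_{ij}=u_iv_j\mathbf 1\{k\in O_{ij}\}/|O_{ij}|$ on $H$, and zero elsewhere. Then $u^\top\Delta v$ is $\sum_kx^{(k)\top}Q_kx^{(k)}$ minus its mean. Moreover,
$$\sum_k\|Q_k\|_F^2=\sum_{(i,j)\in H}\frac{u_i^2v_j^2}{|O_{ij}|}\le\frac1n,\qquad \|Q_k\|\le\|Q_k\|_F\le\frac1n .$$
In standard Gaussian coordinates, this is a block-diagonal quadratic form with Frobenius norm at most $\|\Sigma^*_{JJ}\|/\sqrt n$ and spectral norm at most $\|\Sigma^*_{JJ}\|/n$. The Hanson–Wright inequality [20] bounds the deviation of a Gaussian quadratic form with matrix $Q$ by $C(\|Q\|_F\sqrt z+\|Q\|z)$, with probability at least $1-2e^{-z}$. Since $z\le n$, the claim follows. ∎

### 4.2. Proof of Theorem 1

**Step 1: an ideal problem.** In all three cases, $S\subseteq V$ and $S^2\subseteq H$. Put $\Gamma=\Sigma^*_{VV}$ and $c=\Sigma^*_{Va}=\Gamma\theta^*$. Let $\Delta_t$ equal $A_t-\Gamma$ on $H$ and zero elsewhere, and let $u^t=b^t-b^{t-1}$. Since $A_0-A_t=\Delta_0-\Delta_t$, update (2) gives
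$$y_t=c+\xi_t+\Delta_0b^{t-1},\qquad \xi_t=\widehat c-c-\sum_{l=1}^{t-1}\Delta_lu^l. \tag{6}$$
Define
$$G_t(b)=\tfrac12b^\top\Gamma b-(c+\xi_t)^\top b+\mathcal P(b),$$
$$\beta^t=\theta^*+\Gamma_{SS}^{-1}(\xi_t)_S,\qquad g_t=\Gamma\beta^t-c-\xi_t .$$
The vector $\beta^t$ is supported in $S$, and $(g_t)_S=0$.

Set $w_j=\Gamma_{SS}^{-1}e_j$ for $j\in S$, and $w_j=\Gamma_{SS}^{-1}\Gamma_{Sj}-e_j$ for $j\in V\setminus S$. Then $w_j^\top\xi_t$ equals $(\beta^t-\theta^*)_j$ in the first case and $(g_t)_j$ in the second. In both cases $\|w_j\|\le\kappa$; in the second this follows from $w_j^\top\Gamma w_j\le\Gamma_{jj}\le1$.

Suppose that
$$\max_j|w_j^\top\xi_t|\le\tau/(8\kappa). \tag{7}$$
Using $\sqrt d\,\tau\le\rho$, we obtain
$$\|\beta^t-\theta^*\|_\infty\le\tau/8,\qquad\|\beta^t\|\le2\rho,\qquad\|g_t\|_\infty\le\tau/(8\kappa). \tag{8}$$
Each summand of $\mathcal P$ is constant beyond $\tau/2$ and has one-sided slopes $\pm\tau/(4\kappa)$ at zero. Hence $0\in\partial G_t(\beta^t)$. The function $G_t(b)-\|b\|^2/(4\kappa)$ is convex, so
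$$G_t(b)-G_t(\beta^t)\ge\|b-\beta^t\|^2/(4\kappa)\qquad\text{for all }b. \tag{9}$$

**Step 2: a good event.** We have $R\le3+\frac12\log_2D\le C\sqrt D$. If $D\le p^2$, then $Rd\le CD\log p$. Otherwise $d\le\sqrt D$, and $Rd\le CD$. Therefore
$$R(d+R+\log p)\le CD\log p .$$
Put $m_t=\pi_tN_2/2$ and $z_t=C_0\log p+t$, where $C_0$ is a large absolute constant. For $1\le t\le R$,
$$m_t\ge2^{-t}N_2/8,\qquad m_t\ge N_2/(8R)\ge C'\kappa^4(d+z_t), \tag{10}$$
where $C'$ can be made arbitrarily large by increasing $C_*$. Also $N_1\ge C_*\log p$, because $\tau^2\le\|\theta^*\|^2\le\kappa$.

By the Chernoff bound, a given pair of $H$ has at least $m_t$ samples in batch $t$, except with probability $e^{-z_t}$. A given pair $(a,j)$ with $j\in V$ has at least $N_1/4$ samples in batch $0$, except with probability $e^{-z_0}$. Condition on a split with all these properties.

Let $\delta=1/(400\kappa)$ and $s=\lceil257\kappa^2D\rceil$. We use three events.

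- **(E1)** $|u^\top\Delta_0v|\le\delta\|u\|\|v\|$ for all $s$-sparse $u,v$. In case (b), also $\|\Delta_0\|_\infty\le\omega$.
- **(E2)** $\max_j|w_j^\top(\widehat c-c)|\le\tau/(16\kappa)$.
- **(E3)** For $1\le t\le R$,
$$\|(\Delta_tu^t)_S\|\le\frac{\|u^t\|}{5\kappa},\qquad \max_j|w_j^\top\Delta_tu^t|\le\frac{\tau\sqrt{t2^t}}{700\kappa\rho}\|u^t\| .$$

For (E1), take a $1/4$-net of the unit sphere on each support of size $\min\{s,|V|\}$. There are at most $(9p)^{2s}$ pairs of net points, and the supremum is at most twice the maximum over them. Proposition 1 with $z=2s\log(9p)+z_0$ bounds it by $C\sqrt{s\log p/N_2}\le\delta$. The entrywise bound and (E2) follow from Proposition 1 with $z=z_0$.

For (E3), note that $u^t$ depends only on batches $0,\dots,t-1$. Conditionally on these, Proposition 1 applies to $\Delta_t$. For the first bound, use a $1/2$-net of at most $5^d$ points on the unit sphere of $\mathbb R^S$, take $z=d\log5+z_t$, and apply the second part of (10). For the second bound, take $z=z_t\le Ct\log p$ and apply the first part of (10). This gives $C\kappa\|u^t\|\sqrt{t2^t\log p/N_2}$, which is small enough.

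The total failure probability, including that of the split, is at most $Cp^2\sum_{t\ge0}e^{-z_t}\le p^{-2}$. Here $C_0$ is chosen first and $C_*$ afterwards. We now work on the good event.

**Step 3: one round.**

**Lemma 1.** *Let $1\le t\le R$. If (7) holds and $\|\beta^t-b^{t-1}\|\le r_t$, then $\|b^t-\beta^t\|\le r_t/4$.*

*Proof.* Drop the index $t$, and note that $\tau/2\le r\le2\rho$. Put $e=\|\widetilde b-\beta\|$. Since $\beta$ is $d$-sparse, truncation moves $\widetilde b$ by at most $e$. It therefore suffices to prove $e\le r/8$.

*Solver (S1).* For feasible $b$, we have $b^\top A_0b=b^\top(\Gamma+\Delta_0)b$. By (6), the objective equals
$$G(b)+\tfrac12(b-b')^\top\Delta_0(b-b')$$
up to a constant. The vector $\beta$ is feasible, and both $\beta-b'$ and $\widetilde b-b'$ are $2d$-sparse. Thus (9) and (E1) give
$$\frac{e^2}{4\kappa}\le\frac\delta2\big(r^2+(e+r)^2\big)\le\frac\delta2(3r^2+2e^2).$$
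It follows that $e^2\le r^2/66$.

*Solver (S2).* For feasible $(b,B)$, we have $\langle A_0,B\rangle=\langle\Gamma+\Delta_0,B\rangle$. By (6), objective (1) equals, up to a constant,
$$G(b)+\tfrac12\big\langle\Gamma-\tfrac1{2\kappa}I,\ B-bb^\top\big\rangle+\tfrac12\big(\langle\Delta_0,M\rangle+\omega\|M\|_1\big).$$
The last two terms are nonnegative. At the feasible point $(\beta,\beta\beta^\top)$, their sum is at most $\omega\|\beta-b'\|_1^2\le2d\omega r^2$. Hence (9) gives
$$e^2\le8\kappa d\omega r^2+\tau^2/512\le r^2/64 .$$

*Solver (S3).* Now $A_0=\Gamma+\Delta_0$. Let $h=b-\beta$ be the current error. We maintain that $h$ is $s$-sparse and $\|h\|\le2\rho$, which holds initially. The next iterate is $\varphi(\beta-g+v)$, where
$$v=(I-\Gamma-\Delta_0)h-\Delta_0(\beta-b').$$
By (E1),
$$\|v\|_{(s)}\le(1-\kappa^{-1}+\delta)\|h\|+\delta r\le2\rho .$$
By (8), $\varphi(\beta-g)=\beta$, and a coordinate $j\notin S$ of the next iterate can be nonzero only if $|v_j|>\tau/(8\kappa)$. There are at most $256\kappa^2D$ such coordinates, since any $\lfloor256\kappa^2D\rfloor+1\le s$ of them would have norm above $2\rho$. The new error $h^+$ is therefore $s$-sparse.

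The Lipschitz constant of $\varphi$ is $(1-\frac1{2\kappa})^{-1}$, so
$$\|h^+\|\le(1-\tfrac1{2\kappa})^{-1}\|v\|_{(s)}\le(1-\tfrac1{4\kappa})\|h\|+2\delta r\le2\rho .$$
After the prescribed number of steps, $e\le\tau/20+8\kappa\delta r\le r/10+r/50<r/8$. ∎

**Step 4: induction.** We claim that for $1\le t\le R$,
$$\|\beta^t-b^{t-1}\|\le r_t,\qquad\|u^l\|\le5r_l/4\quad(l<t). \tag{11}$$
The second part implies (7). Indeed, (6), (E2) and (E3) give
$$|w_j^\top\xi_t|\le\frac\tau{16\kappa}+\frac{5\tau}{700\kappa}\sum_{l\ge1}l\,2^{-l/2}\le\frac\tau{8\kappa},$$
because the series is less than $8.3$. For $t=1$, (11) now follows from (8) and $r_1=2\rho$.

If (11) holds at $t<R$, Lemma 1 gives $\|b^t-\beta^t\|\le r_t/4$, and hence $\|u^t\|\le5r_t/4$. By (E3),
$$\|\beta^{t+1}-\beta^t\|\le\kappa\|(\Delta_tu^t)_S\|\le r_t/4 .$$
Thus $\|\beta^{t+1}-b^t\|\le r_t/2=r_{t+1}$, proving the claim.

Finally, Lemma 1 and (8) yield $\|b^R-\theta^*\|_\infty\le r_R/4+\tau/8<\tau/2$. Thresholding at $\tau/2$ returns $S$.

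For the running time, there are $O(\log(2D))$ rounds. Solver (S3) uses only matrix-vector products and thresholding. Solver (S2) is a convex semidefinite program with a bounded feasible set, solved to a prescribed additive accuracy. ∎

### 4.3. Proof of Theorem 2

We construct a matrix version of the primal-dual witness of [16]. Write $\bar S=\overline{\mathcal N}_a$ and $H=\{(i,j):n_{ij}\ge N\}$. Since $n_{ii}\ge n_{ij}$, we have $\bar S^2\subseteq H$.

The inequalities $\|\Sigma^*\|_\infty\kappa_2\ge1$ and $\kappa_1\ge d_a\theta_{\min}$ give $N\ge C_2\log p$. For large $C_1$ and then large $C_2$, Proposition 1 shows that, with probability at least $1-p^{-2}$,
$$|\widehat\Sigma_{ij}-\Sigma^*_{ij}|\le\gamma\lambda/2\qquad\text{on }H.$$
The same choice of constants ensures
$$\lambda\le\frac{\theta_{\min}}{8\kappa_2(1+\kappa_1)}\le\frac1{8\kappa_2d_a}. \tag{12}$$

**The primal point.** Let $\sigma$ be the sign vector of $(1,-\theta_S^*)\in\mathbb R^{\bar S}$, and put
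$$E=(\widehat\Sigma-\Sigma^*)_{\bar S\bar S}+\lambda\sigma\sigma^\top,\qquad Q=\Sigma^*_{\bar S\bar S}+E .$$
Then $\|E\|_\infty\le\lambda(1+\gamma/2)\le2\lambda$. Since $\lambda_{\min}(\Sigma^*_{SS})\ge1/\kappa_2$, (12) implies $Q_{SS}\succ0$.

Let $\check\theta=Q_{SS}^{-1}Q_{Sa}$ and $\check b=(1,-\check\theta)$, so that $Q\check b=\nu e_a$ for some real $\nu$. The rows in $S$ give $\check\theta-\theta_S^*=(\Sigma^*_{SS})^{-1}(E\check b)_S$. Hence $e=\|\check\theta-\theta^*_S\|_\infty$ satisfies
$$e\le2\kappa_2\lambda(1+\kappa_1+d_ae)\le\theta_{\min}/4+e/4 .$$
Therefore $\check b$ has sign vector $\sigma$.

**The certificate.** Define $P\in\mathbb R^{[p]\times\bar S}$ by $\mathbb E[x\mid x_{\bar S}]=Px_{\bar S}$. Its rows in $\bar S$ form the identity. Because $x_a$ and $x_U$ are independent given $x_S$, its rows in $U$ are $(0,\Sigma^*_{US}(\Sigma^*_{SS})^{-1})$. In particular, $Pe_a=e_a$. Moreover,
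$$\Sigma^*=P\Sigma^*_{\bar S\bar S}P^\top+\Omega,$$
where $\Omega$ is supported on $U^2$ and is positive definite there.

Put $\check\Sigma=\Sigma^*+PEP^\top$ and
$$W=\check\Sigma-\nu e_ae_a^\top=P(Q-\nu e_ae_a^\top)P^\top+\Omega .$$
The matrix $Q-\nu e_ae_a^\top$ has a positive definite $S$ block and zero Schur complement. Thus $W\succeq0$, with kernel spanned by $\check b$.

On $\bar S^2$ we have $\check\Sigma-\widehat\Sigma=\lambda\sigma\sigma^\top$. On the rest of $H$, Assumption 2 gives
$$|\check\Sigma_{ij}-\widehat\Sigma_{ij}|\le(1-\gamma)\lambda(1+\gamma/2)+\gamma\lambda/2\le\lambda .$$
Every feasible $B$ vanishes off $H$, so
$$\langle\widehat\Sigma,B\rangle+\lambda\|B\|_1\ge\langle\check\Sigma,B\rangle=\nu+\langle W,B\rangle\ge\nu .$$
The feasible matrix $\check b\check b^\top$ attains $\nu$. Any minimizer has $\langle W,B\rangle=0$ and $B_{aa}=1$, and hence equals $\check b\check b^\top$. ∎

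### 4.4. Proof of Theorem 3

We use covariances with eigenvalues in $[1/4,7/4]$. Multiplying them by $4/7$ gives the normalization of Assumption 1.

For two such covariances with difference $E$, the sum of the two Kullback–Leibler divergences is $\frac12\operatorname{tr}(\Sigma_0^{-1}E\Sigma_1^{-1}E)\le8\|E\|_F^2$. Applying this to the coordinates revealed by each sample bounds the divergence between the two laws of the data by
$$8\sum_{i,j}n_{ij}E_{ij}^2. \tag{13}$$

Fix a set $S_0\not\ni a$ of size $d-1$. Let $u=\mathbf 1_{S_0}/\sqrt{d-1}$ and $\alpha=\sqrt{\rho^2-\tau^2}$. For each of the $p-d$ nodes $j\notin S_0\cup\{a\}$, put $\theta^j=\alpha u+\tau e_j$. These vectors have distinct supports of size $d$, norm $\rho$, and nonzero entries at least $\tau$.

Set $\Sigma_{aa}=1$, and write $\Gamma=\Sigma_{\setminus a,\setminus a}$ and $c=\Sigma_{\setminus a,a}$.

In case (i), model $j$ has $\Gamma=I$ and $c=\theta^j$. The reference model has $\Gamma=I$ and $c=\alpha u$. Then (13) equals $16\tau^2n_{aj}$.

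In case (ii), model $j$ has
$$\Gamma=I-\frac\tau\alpha(ue_j^\top+e_ju^\top),\qquad c=(\alpha-\tau^2/\alpha)u,$$
so that $\Gamma\theta^j=c$. The reference model has $\Gamma=I$ and the same $c$. Since $\alpha^2\ge4\rho^2/5$, (13) is at most $20(\tau^2/\rho^2)\max_{i\in S_0}n_{ij}$.

All these models satisfy $\|\Sigma-I\|\le\tau/\alpha+\rho\le3/4$. In either case, each divergence from the reference is at most $\frac14\log(p-d)$. Fano's inequality gives error probability at least $3/4-\log2/\log(p-d)\ge1/2$. ∎

### 4.5. Proof of Theorem 4

Let $q=\lceil4/\epsilon\rceil$ and $\ell=2q+1$. For a large power of two $K$, set
$$m=K^q,\quad L=(K-1)^\ell,\quad d=m(1+\ell K/2),\quad n=\lfloor d^{2-\epsilon}\rfloor .$$
Then $m^2\le L\le m^3$. Take $m$ complete $(K-1)$-ary trees, each with $\ell$ levels of internal vertices. Identify the $L$ leaves of tree $g$ with part $g$ of the planted clique instance. For every choice of one *selected* leaf per tree, we construct a Gaussian model.

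**Block variables.** Let $h_0,\dots,h_{K-1}$ be an orthonormal Hadamard basis with $h_0=\mathbf 1/\sqrt K$. Each internal vertex $v$ carries a vector $X_v\sim\mathcal N(0,I_K)$. If the internal vertex $v'$ is the $j$th child of $v$, put $\operatorname{Cov}(X_v,X_{v'})=\frac12h_jh_0^\top$. Blocks that are not parent and child are uncorrelated. In the Hadamard basis, this covariance splits into blocks of order at most two, so its eigenvalues lie in $[1/2,3/2]$.

Let a leaf $f$ be reached through $v_1,\dots,v_\ell$ with child indices $j_1,\dots,j_\ell$. Let $T_f$ contain, for each $i$, the $K/2$ coordinates of $X_{v_i}$ at which $h_{j_i}$ is positive. Define
$$Y_i=(h_0+h_{j_i})^\top X_{v_i}/\sqrt2,\qquad Z=h_0^\top X_{v_1}.$$
Thus $Y_i$ is $\sqrt{2/K}$ times the sum of the level-$i$ variables of $T_f$.

The covariance $J$ of $Y$ is tridiagonal, with diagonal entries $1$ and adjacent entries $1/4$. A level-$i$ variable of $T_f$ has covariance $\sqrt{2/K}\,Je_i$ with $Y$. Put
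$$\alpha=J^{-1}e_\ell/\sqrt8,\qquad\eta=J^{-1}e_1/\sqrt2,\qquad W=Z-\eta^\top Y .$$
It follows that $\alpha^\top Y$ and $\frac12h_{j_\ell}^\top X_{v_\ell}$ have the same covariances with $T_f$, and that $W$ is uncorrelated with $T_f$. In particular, $w=\operatorname{Var}W=\operatorname{Cov}(Z,W)$ lies in $[0,1]$.

Since $J\succeq I/2$, we have $\alpha^\top J\alpha\le1/4$. Every entry of $\alpha$ is nonzero, because the relevant cofactor of $J$ is, up to sign, a power of $1/4$ times a leading principal minor.

Choose $t$ with sign opposite to $\alpha_1$ and with $|t|\le1/2$ so small that $t\eta-\alpha$ has no zero entry and
$$\nu=-t\alpha_1/\sqrt2-t^2w\in(0,1/2].$$
Put $\sigma^2=1-\alpha^\top J\alpha-t^2w\in[1/2,1]$. These constants depend only on $\ell$.

**Leaves and target.** Let $\zeta\in\mathbb R^m$ be a centered Gaussian vector, independent of the blocks, with variances $\sigma^2$ and common covariance $r=(\nu-\sigma^2)/(m-1)$. Its covariance matrix has eigenvalues $\nu$ and $\sigma^2-r\in[1/2,2]$.

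Using further independent standard normal variables $\varepsilon$, define the variable at leaf $f$ of tree $g$ by
$$x_f=\begin{cases}\frac12h_{j_\ell}^\top X_{v_\ell}+\frac{\sqrt3}2\varepsilon_f,&f\text{ not selected},\\ \alpha^\top Y+tW+\zeta_g,&f\text{ selected}.\end{cases}$$
Write $f_g$ for the selected leaf of tree $g$, and $Y^g,Z^g$ for its path variables. Set
$$x_a=\frac1{\sqrt m}\sum_g(\zeta_g+tZ^g)+\varepsilon_a=\frac1{\sqrt m}\sum_g\big(x_{f_g}+(t\eta-\alpha)^\top Y^g\big)+\varepsilon_a .$$
The second expression shows that $\mathcal N_a=\bigcup_g(T_{f_g}\cup\{f_g\})$, which has size $d$. It also gives $\|\theta^*\|^2=1+\|t\eta-\alpha\|^2$ and $\theta_{\min}\ge c_0/\sqrt d$, where $c_0=\min\{1,\min_i|t\eta_i-\alpha_i|\}$.

To bound the condition number, start with the blocks and the noise terms. Their joint covariance has eigenvalues in $[\nu,2]$. The model arises by adding linear functions of the blocks to the leaves, and then adding $\theta^{*\top}x_{\setminus a}$ to $\varepsilon_a$.

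In the first step, the rows for unselected leaves are orthogonal and have norm $1/2$. The rows for selected leaves have bounded norm and disjoint supports. Both steps are therefore maps of the form $\left(\begin{smallmatrix}I&0\\F&I\end{smallmatrix}\right)$ with $\|F\|$ bounded in terms of $\ell$. Such a map and its inverse have norm at most $1+\|F\|$. After a fixed rescaling, Assumption 1 holds with $\kappa,\rho$ depending only on $\epsilon$.

**The observation pattern.** A leaf $f$ is never measured with another variable of its own tree outside $T_f$. Every remaining pair receives its own $n$ samples, which reveal only that pair. This pattern does not depend on the selection, and it always measures all inner pairs.

The variances and the covariances among blocks do not depend on the selection. Neither do the covariances between $x_a$ and the blocks, or between a leaf $f$ and $T_f$. Leaves are uncorrelated with blocks in other trees. Unselected leaves are uncorrelated with $x_a$, and so are selected leaves, since
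$$\sqrt m\operatorname{Cov}(x_a,x_{f_g})=\nu+t\alpha_1/\sqrt2+t^2w=0 .$$
Thus the selection affects the data only through pairs of leaves in different trees. Such a pair has unit variances, with correlation $r$ if both leaves are selected and $0$ otherwise.

**The reduction.** We use a rejection kernel, as in [21]. Let $P_1$ and $P_0$ be the laws of $n$ standardized Gaussian pairs with correlation $r$ and $0$, respectively, and let $\Lambda=dP_1/dP_0$. Since $|r|\le1/(m-1)$,
$$nK^2r^2=O(K^{4-\epsilon(q+1)})\to0 .$$
A Gaussian integral gives
$$\mathbb E_{P_1}\Lambda^K=(1-r^2)^{-nK/2}(1-K^2r^2)^{-n/2}\to1 .$$
By Markov's inequality, $\chi=\int(P_1-2P_0)_+\le P_1(\Lambda>2)=O(2^{-K})$.

The probability measure $P_-=(2P_0-P_1)_+/(1+\chi)$ satisfies
$$\mathrm{TV}\big(\tfrac12P_1+\tfrac12P_-,\,P_0\big)\le\chi .$$
To sample it, draw from $P_0$ and accept with probability $(1-\Lambda/2)_+$. Each trial succeeds with probability at least $1/2$, so stopping after $K$ trials changes the law by at most $2^{-K}$.

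Given the planted clique graph, generate the data for two leaves in different trees from $P_1$ if they are adjacent, and from $P_-$ otherwise. Generate all other measured pairs from their known laws.

Conditionally on the clique, the pairs are independent. Their joint law is within $O(p^22^{-K})=o(1)$ in total variation of the model whose selected leaves form the clique, since $p=K^{O(1)}$. The leaves in the recovered neighborhood therefore equal the clique with probability at least $2/3-o(1)$. ∎

## 5. CONCLUSION

The pairs inside a closed neighborhood suffice to recover it. For well-conditioned models, they do so at the same order of sample size as complete data. Cross pairs matter for computation: they permit polynomial time at the optimal sample size, whereas without them a nearly quadratic dependence on the degree is necessary under the partite planted clique conjecture. As in [1], the tuning uses bounds on model parameters, and the sample size condition refers to the unknown neighborhood. Adapting to those parameters and finding the optimal dependence on $\kappa$ remain open.

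## References

[1] L. Zheng and G. I. Allen, "Learning Gaussian graphical models with differing pairwise sample sizes," *ICASSP*, 2022.

[2] L. Zheng and G. I. Allen, "Graphical model inference with erosely measured data," arXiv:2210.11625.

[3] N. Meinshausen and P. Bühlmann, "High-dimensional graphs and variable selection with the lasso," *Annals of Statistics*, 2006.

[4] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Annals of Statistics*, 2012.

[5] Y. Wang, J. Wang, S. Balakrishnan, and A. Singh, "Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates," arXiv:1702.02686.

[6] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," arXiv:2602.13729.

[7] G. Vinci, G. Dasarathy, and G. I. Allen, "Graph quilting: Graphical model selection from partially observed covariances," arXiv:1912.05573.

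[8] N. Keret, A. Taeb, and A. Shojaie, "Integrating multi-source local information for global undirected graph reconstruction via integer programming," arXiv:2610.38729.

[9] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Annals of Statistics*, 2010.

[10] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Annals of Statistics*, 2017.

[11] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statistica Sinica*, 1997.

[12] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, "A direct formulation for sparse PCA using semidefinite programming," *SIAM Review*, 2007.

[13] H. Dong, K. Chen, and J. Linderoth, "Regularization vs. relaxation: A conic optimization perspective of statistical variable selection," arXiv:1510.06083.

[14] S. Baharlouei et al., "RIFLE: Imputation and robust inference from low order marginals," *Transactions on Machine Learning Research*, 2023.

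[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[16] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, 2009.

[17] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099.

[18] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

[19] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103.

[20] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, 2013.

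[21] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," arXiv:1806.07508.
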